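\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Halpern Regularization in Hadamard Spaces]{A Short Proof of Halpern Convergence for Pseudo-Monotone Equilibrium Problems in Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khatibzadeh and Mohebbi proved that the Halpern regularization of the proximal point algorithm for a pseudo-monotone equilibrium problem in a Hadamard space converges strongly to the solution nearest to the anchor. We derive this theorem from one estimate and one subsequence. The argument constructs the nearest solution itself. It therefore needs no convexity of the solution set, no metric projection, no preliminary bound on the iterates and no lemma on non-monotone real sequences, and three hypotheses of the theorem can be dropped. Then we give short proofs of the convergence of the resolvent and of the proximal point algorithm. Finally, we adapt an argument of Granas and Lassonde to obtain the existence of solutions without the topological KKM lemma.
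\end{abstract}

\maketitle

\section{\bf Introduction}

A Hadamard space is a complete metric space $(X,d)$ in which any two points $x,y$ are joined by a unique geodesic and
\begin{equation}\label{cat}
d^2(tx\oplus(1-t)y,z)\leq t\,d^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)
\end{equation}
for all $z\in X$ and $t\in[0,1]$. Here $tx\oplus(1-t)y$ is the point of the geodesic at distance $t\,d(x,y)$ from $y$. Convexity of sets and functions is understood along geodesics. By \eqref{cat}, closed balls are convex. From the quasi-linearization of Berg and Nikolaev \cite{bn} we need only the notation
\begin{equation}\label{ql}
\langle\overrightarrow{xz},\overrightarrow{zy}\rangle=\tfrac12\big\{d^2(x,y)-d^2(x,z)-d^2(z,y)\big\}.
\end{equation}

\begin{definition}
An asymptotic center of a bounded sequence $\{z_n\}$ is a minimizer over $X$ of $r(z,\{z_n\})=\limsup d(z,z_n)$. The sequence $\triangle$-converges to $q$ if $q$ is the only asymptotic center of each of its subsequences.
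\end{definition}

Our convergence proofs quote only the following basic facts; see \cite{kp} and \cite[Sections 3.1 and 3.2]{bac}.

\begin{lemma}\label{basic}
In a Hadamard space:\\
(i) a bounded sequence has exactly one asymptotic center, and it has a $\triangle$-convergent subsequence;\\
(ii) if a sequence in a closed convex set $\triangle$-converges, its limit belongs to that set.
\end{lemma}

Throughout, $K$ is a nonempty closed convex subset of a Hadamard space $X$, and $f:K\times K\to\mathbb R$. The equilibrium problem for $f$ asks for a point of
$$S=\{p\in K:\ f(p,y)\geq0\ \text{ for all } y\in K\}.$$
We keep the labels of \cite{km} for the usual conditions on $f$, and add the label $P2^{\triangle}$. A base point $o\in X$ is fixed.

\smallskip\noindent
$P1$: $f$ vanishes on the diagonal.\\
$P2$: each $f(\cdot,y)$ is upper semicontinuous.\\
$P2^{\triangle}$: each $f(\cdot,y)$ is $\triangle$-upper semicontinuous, that is, $\limsup f(z_n,y)\leq f(q,y)$ whenever $\{z_n\}\subset K$ $\triangle$-converges to $q$.\\
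$P3$: each $f(x,\cdot)$ is convex and lower semicontinuous.\\
$P4^*$ (pseudo-monotonicity): $f(x,y)\geq0$ implies $f(y,x)\leq0$.\\
$P4^{\bullet}$: $f(x,y)+f(y,x)\leq\theta d^2(x,y)$ on $K\times K$, for some constant $\theta\geq0$.\\
$P5$: if $x_n\in K$ and $d(o,x_n)\to\infty$, then some $v\in K$ satisfies $f(x_n,v)\leq0$ for all large $n$.
\smallskip

Existence of solutions and the proximal point method for such problems were studied in linear spaces in \cite{iks,is}. Khatibzadeh and Mohebbi \cite{km} carried the theory over to Hadamard spaces. Their paper culminates in Theorem 6.2 (we use the numbering of the arXiv version). It states that under $P1$, $P2^{\triangle}$, $P3$, $P4^*$, $P4^{\bullet}$ and $S\neq\varnothing$, the proximal point algorithm, anchored at a point $u$ in the manner of Halpern \cite{hal}, converges strongly to the projection of $u$ onto $S$. This is the theorem whose proof we simplify.

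The proof in \cite{km} starts from the fact that $S$ is closed and convex and takes the projection $x^*$ of $u$. It bounds the iterates and then applies a lemma of Saejung and Yotkaew \cite{sy}, a relative of Maing\'e's lemma \cite{mai}. This requires an analysis of the subsequences along which $d(x_k,x^*)$ asymptotically fails to decrease. The same plan is followed for strongly quasi-nonexpansive sequences in \cite{km2}, and lemmas of this kind remain among the tools of recent papers; see \cite[Lemma 2.2]{ck} and \cite[Lemma 3.1]{bbgs}.

The closest argument to ours is a device known in Hilbert spaces, which we attribute, from memory, to Wang, Wang and Xu \cite{wwx}. One keeps the squared residual, divided by the anchoring weight, in the perturbation term of the recursion, and passes to a subsequence on which that term attains its upper limit. We use this device too. In its usual form it still starts from $x^*$, bounds the iterates, and concludes with the variational inequality of the projection and Xu's lemma \cite{xu}.

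What we add is that the limit need not be named in advance. The recursion can be written so that the sequence in its perturbation term is the same for all solutions. This gives a single number $L$ with
$$\limsup d^2(x_k,p)+L\leq d^2(u,p)\qquad\text{for every }p\in S.$$
A subsequence realizing $L$ produces a solution $q$ with $d^2(u,q)\leq L$, and the choice $p=q$ ends the proof. The conditions $P1$, $P3$ and $P4^{\bullet}$ are never used.

Section 2 records the elementary properties of a proximal step, and Section 3 proves the main theorem. The later sections are not needed for it. Section 4 treats the resolvent and the unregularized algorithm, Section 5 the existence of solutions, and Section 6 two examples.

\section{\bf The Auxiliary Problem}

Given $x\in X$ and $\lambda>0$, we call $z\in K$ a \emph{proximal step from $x$ with parameter $\lambda$} if
\begin{equation}\label{aux}
f(z,y)+\lambda\langle\overrightarrow{xz},\overrightarrow{zy}\rangle\geq0,\qquad\forall y\in K.
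\end{equation}
As in \cite{km}, the convergence theorems below concern any given sequence of such steps. They do not assert that the steps exist. The two lemmas of this section are standard, and we prove them in full.

\begin{lemma}\label{step}
Let $f$ satisfy $P4^*$, and let $z$ be a proximal step from $x$. Then
\begin{equation}\label{fejer}
d^2(z,p)+d^2(x,z)\leq d^2(x,p),\qquad\forall p\in S.
\end{equation}
\end{lemma}

\begin{proof}
Since $f(p,z)\geq0$, we have $f(z,p)\leq0$. So \eqref{aux} gives $\langle\overrightarrow{xz},\overrightarrow{zp}\rangle\geq0$, which is \eqref{fejer}.
\end{proof}

\begin{lemma}\label{limit}
Let $f$ satisfy $P2^{\triangle}$, and let $z_n$ be a proximal step from $w_n$ with parameter $\mu_n$. Suppose that $\{z_n\}$ is bounded and $\mu_nd(w_n,z_n)\to0$. Then a subsequence of $\{z_n\}$ $\triangle$-converges to some $q\in S$, and $d(u,q)\leq\limsup d(u,z_n)$ for every $u\in X$.
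\end{lemma}

\begin{proof}
By Lemma \ref{basic}, a subsequence $\triangle$-converges to a point $q$, which lies in $K$ and in every closed ball about $u$ of radius greater than $\limsup d(u,z_n)$. By the triangle inequality, the expression \eqref{ql} is at most $d(x,z)d(z,y)$. Hence, for each $y\in K$,
$$f(z_n,y)\geq-\mu_nd(w_n,z_n)d(z_n,y),$$
and the right side tends to $0$. Now $P2^{\triangle}$ gives $f(q,y)\geq0$.
\end{proof}

\section{\bf Halpern Regularization}

In this section we prove the main theorem. Let $u,x_0\in X$, let $\{\lambda_k\}$ be a bounded sequence of positive numbers, and let $\{\alpha_k\}\subset(0,1)$ satisfy $\alpha_k\to0$ and $\sum\alpha_k=+\infty$. Suppose that $y_k\in K$ and $x_k\in X$ satisfy, for $k\geq1$,
\begin{equation}\label{halpern}
\begin{cases}
f(y_k,y)+\lambda_{k-1}\langle\overrightarrow{x_{k-1}y_k},\overrightarrow{y_ky}\rangle\geq0,\qquad\forall y\in K,\\
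x_k=\alpha_ku\oplus(1-\alpha_k)y_k.
\end{cases}
\end{equation}

\begin{theorem}\label{main}
Let $f$ satisfy $P2^{\triangle}$ and $P4^*$, and let $S\neq\varnothing$. Then $S$ has a unique point nearest to $u$, and the sequences $\{x_k\}$ and $\{y_k\}$ in \eqref{halpern} converge strongly to it.
\end{theorem}

\begin{proof}
Put
$$b_k=(1-\alpha_k)\Big(d^2(u,y_k)+\frac{d^2(x_{k-1},y_k)}{\alpha_k}\Big),\qquad L=\liminf b_k\in[0,+\infty].$$
Let $p\in S$ be arbitrary. By \eqref{cat} and then \eqref{fejer},
\begin{align*}
d^2(x_k,p)&\leq\alpha_kd^2(u,p)+(1-\alpha_k)d^2(y_k,p)-\alpha_k(1-\alpha_k)d^2(u,y_k)\\
&\leq(1-\alpha_k)d^2(x_{k-1},p)+\alpha_k\big(d^2(u,p)-b_k\big).
\end{align*}
So for any real $c<L$, the numbers $s_k=d^2(x_k,p)+c-d^2(u,p)$ satisfy $s_k\leq(1-\alpha_k)s_{k-1}$ for all $k$ beyond some $N$. Thus $s_k\leq s_N\prod_{j=N+1}^k(1-\alpha_j)$, and the product tends to $0$ because $\sum\alpha_j=+\infty$. Letting $c\uparrow L$, we obtain
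\begin{equation}\label{key}
\limsup d^2(x_k,p)+L\leq d^2(u,p),\qquad\forall p\in S.
\end{equation}

In particular $L$ is finite. Take a subsequence on which $b_k\to L$. Since $\alpha_k\to0$, along this subsequence we have $d(x_{k-1},y_k)\to0$ and $\limsup d^2(u,y_k)\leq L$. As $\{\lambda_k\}$ is bounded, Lemma \ref{limit} provides $q\in S$ with $d^2(u,q)\leq L$.

Now \eqref{key} with $p=q$ gives $x_k\to q$, and then $y_k\to q$ by \eqref{fejer}. For general $p\in S$, \eqref{key} yields $d^2(q,p)+d^2(u,q)\leq d^2(u,p)$, so $q$ is the unique point of $S$ nearest to $u$.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 6.2]{km}, which assumes in addition $P1$, $P3$, $P4^{\bullet}$ and $\lambda_k>\theta$. Moreover, $d^2(x_{k-1},y_k)=O(\alpha_k)$ along the chosen subsequence. The same proof therefore works if boundedness of $\{\lambda_k\}$ is weakened to $\alpha_k\lambda_{k-1}^2\to0$.
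\end{remark}

\section{\bf Resolvent and Proximal Point Algorithm}

In this section we recover Theorems 4.4 and 5.2 of \cite{km}, again under fewer hypotheses. The first is proved there by establishing $\triangle$-convergence and then a Kadec--Klee property. The argument of Section 3 gives strong convergence directly.

\begin{theorem}
Let $f$ satisfy $P2^{\triangle}$ and $P4^*$, let $S\neq\varnothing$, and let $x\in X$. Suppose that for each $\lambda>0$, $J_\lambda x$ is a proximal step from $x$ with parameter $\lambda$. Then $S$ has a unique point nearest to $x$, and $J_\lambda x$ converges strongly to it as $\lambda\to0$.
\end{theorem}

\begin{proof}
Let $\mu_n\to0^+$, and put $z_n=J_{\mu_n}x$ and $L=\liminf d^2(x,z_n)$. By \eqref{fejer},
$$\limsup d^2(z_n,p)+L\leq d^2(x,p),\qquad\forall p\in S.$$
So $L$ is finite. Lemma \ref{limit}, applied to a subsequence realizing $L$, gives $q\in S$ with $d^2(x,q)\leq L$. Taking $p=q$ shows that $z_n\to q$. Then $d^2(q,p)+d^2(x,q)\leq d^2(x,p)$ for all $p\in S$. Hence $q$ is the unique point of $S$ nearest to $x$, and it does not depend on $\{\mu_n\}$.
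\end{proof}

The proof of the second theorem is a compressed form of Opial's classical argument \cite{op}.

\begin{theorem}
Let $f$ satisfy $P2^{\triangle}$ and $P4^*$, and let $S\neq\varnothing$. Let $\{\lambda_k\}$ be positive and bounded, and let $e_k\geq0$ with $\sum e_k<+\infty$. Suppose that $d(x_k,y_k)\leq e_k$ and that $x_{k+1}$ is a proximal step from $y_k$ with parameter $\lambda_k$, for all $k\geq0$. Then $\{x_k\}$ $\triangle$-converges to a point of $S$.
\end{theorem}

\begin{proof}
For $p\in S$, \eqref{fejer} gives
$$d^2(x_{k+1},p)+d^2(y_k,x_{k+1})\leq\big(d(x_k,p)+e_k\big)^2.$$
Hence $d(x_k,p)+\sum_{j\geq k}e_j$ is nonincreasing, $\ell(p)=\lim d(x_k,p)$ exists, and $d(y_k,x_{k+1})\to0$. By Lemma \ref{limit}, every subsequence of $\{x_k\}$ has a further subsequence that $\triangle$-converges to a point of $S$. Fix one such limit $q$. Being the asymptotic center of a subsequence, $q$ minimizes $\ell$ on $S$.

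Let $\sigma$ be any subsequence of $\{x_k\}$, and let $\tau$ be a subsequence of $\sigma$ with $\triangle$-limit $p\in S$. For every $z\in X$,
$$r(q,\sigma)=\ell(q)\leq\ell(p)=r(p,\tau)\leq r(z,\tau)\leq r(z,\sigma).$$
So $q$ is the asymptotic center of $\sigma$.
\end{proof}

\section{\bf Existence of Solutions}

In this section we turn to the hypothesis $S\neq\varnothing$. The criteria in \cite[Theorems 2.4 and 2.5]{km} are obtained by mapping a simplex continuously into $X$ and applying the topological KKM lemma, and the resulting KKM lemma for Hadamard spaces is used again in \cite{dp}. In these two criteria, however, the sets to be intersected are convex. For convex sets in linear spaces, Granas and Lassonde \cite{gl} gave an elementary substitute for the KKM lemma. The next lemma is an adaptation of their idea.

We use three standard facts about Hadamard spaces (see \cite[Chapter II.2]{bh} and \cite[Theorem 14]{mon}). The closure of a convex set is convex. The distance to a nonempty closed convex set is a convex function. A family of bounded closed convex sets with the finite intersection property has a common point. The last fact, applied to sublevel sets, shows that a continuous convex function attains its minimum on every nonempty bounded closed convex set. We write ${\rm conv}(A)$ for the smallest convex set containing $A$.

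\begin{lemma}\label{inter}
Let $B\subset X$ be nonempty, bounded, closed and convex, and let $C(y)$, $y\in B$, be closed convex subsets of $B$. If ${\rm conv}(A)\subset\bigcup_{y\in A}C(y)$ for every nonempty finite $A\subset B$, then $\bigcap_{y\in B}C(y)\neq\varnothing$.
\end{lemma}

\begin{proof}
It suffices to show, by induction on $m$, that the closure $Y$ of ${\rm conv}(\{y_1,\dots,y_m\})$ meets $\bigcap_{i=1}^m C(y_i)$. The case $m=1$ is part of the hypothesis. For $m\geq2$, the sets $C_i=Y\cap C(y_i)$ are nonempty, closed and convex, and they cover $Y$. Let $z$ minimize $h=\max_id(\cdot,C_i)$ on $Y$, and choose $j$ with $z\in C_j$. By induction, some $w\in Y$ lies in every $C_i$ with $i\neq j$. For $z_t=tw\oplus(1-t)z$ we have
$$d(z_t,C_j)\leq t\,d(z,w),\qquad d(z_t,C_i)\leq(1-t)h(z)\quad(i\neq j).$$
If $h(z)>0$, then $h(z_t)<h(z)$ for small $t>0$, which is impossible. So $z$ lies in every $C_i$.
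\end{proof}

The bifunction $f$ is called properly quasi-monotone if $\min_{x\in A}f(x,y)\leq0$ whenever $A\subset K$ is finite and $y\in{\rm conv}(A)$.

\begin{theorem}
Let $f$ satisfy $P1$, $P2$ and $P3$.\\
(i) If $f$ is properly quasi-monotone and satisfies $P5$, then $S\neq\varnothing$.\\
(ii) If $f$ satisfies $P4^*$, then $S\neq\varnothing$ is equivalent to $P5$.
\end{theorem}

\begin{proof}
(i) Consider the integers $n$ for which $K_n=\{x\in K:d(o,x)\leq n\}$ is nonempty. Lemma \ref{inter}, with $C(y)=\{x\in K_n:f(y,x)\leq0\}$, gives $x_n\in K_n$ such that $f(y,x_n)\leq0$ for all $y\in K_n$. The rest follows the usual argument in linear spaces (see \cite{iks}). For $y\in K_n$, $0<t<1$ and $y_t=ty\oplus(1-t)x_n$,
$$0=f(y_t,y_t)\leq tf(y_t,y)+(1-t)f(y_t,x_n)\leq tf(y_t,y).$$
Dividing by $t$ and letting $t\to0$, we get $f(x_n,y)\geq0$ by $P2$.

There are $n$ and $v\in K$ with $d(o,v)<n$ and $f(x_n,v)\leq0$: take $v=x_n$ if $d(o,x_n)<n$ for some $n$, and use $P5$ otherwise. For any $y\in K$, the point $v_t=ty\oplus(1-t)v$ lies in $K_n$ for small $t>0$. Then $0\leq f(x_n,v_t)\leq tf(x_n,y)$ by $P3$, so $x_n\in S$.

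(ii) If $p\in S$, then $f(\cdot,p)\leq0$, so $P5$ holds with $v=p$. For the converse, by (i) it suffices to check proper quasi-monotonicity. Suppose that $f(x,y)>0$ for all $x\in A$. By $P4^*$, the set $A$ lies in $\{x\in K:f(y,x)<0\}$. This set is convex and does not contain $y$, so $y\notin{\rm conv}(A)$.
\end{proof}

\section{\bf Applications to Minimization}

We close with two examples. Let $\varphi:K\to\mathbb R$ be $\triangle$-lower semicontinuous and have a minimizer. Then $f(x,y)=\varphi(y)-\varphi(x)$ satisfies $P2^{\triangle}$ and $P4^*$, and $S$ is the set of minimizers of $\varphi$.

1. If $\varphi$ is convex and lower semicontinuous, it is $\triangle$-lower semicontinuous by Lemma \ref{basic}(ii). The function $\varphi+\frac\lambda2d^2(x,\cdot)$ has a minimizer $z$ on $K$, and $z$ satisfies \eqref{aux}; see \cite[Section 2.2]{bac}. So the sequences \eqref{halpern} exist for all $u$ and $x_0$, and they converge to the minimizer of $\varphi$ nearest to $u$, as in \cite[Section 7]{km}.

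2. Let $X=K=\mathbb R$ and $\varphi(x)=\big||x|-1\big|$. For $x\geq1$, the point $z=\max\{1,x-1/\lambda\}$ satisfies \eqref{aux}, because $\varphi(y)\geq s(y-1)$ for all $y\in\mathbb R$ and $s\in[0,1]$. So the sequences \eqref{halpern} exist whenever $u,x_0\geq1$, and Theorem \ref{main} applies to them, although $P3$ fails and $S=\{-1,1\}$ is not convex.

\end{document}
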